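# The Price of Forgetting Preferred Outcomes: The Proofs

Claude

*Autonomous unpublished manuscript*

## 1 Notations and Assumptions

This section poses the question, fixes the model and states the answer. The searches of the PPCP planner of Likhachev and Stentz [1, 2] keep the bad outcomes observed so far and drop the preferred ones. The planner is optimal if some optimal policy never uses a hidden variable twice on one trajectory [1, Theorem 9]. We ask what this kind of forgetting costs when that condition fails, even if the forgetful policy is chosen perfectly. We also ask how much extra memory repairs the loss. We work with plain navigation, where every move is reversible and every hidden variable controls a single edge.

**We assume that edges are static and independent.** A *roadmap* is an undirected graph with $n$ edges, a start $s$ and a goal $t$. Parallel edges are allowed. Edge $e$ has length $c_e>0$ and is open with probability $p_e>0$, independently of the others. Otherwise it is blocked. An edge is *sure* if $p_e=1$ and *uncertain* otherwise. Some $s$–$t$ path consists of sure edges.

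**We assume that an edge is sensed by trying it.** If the edge is open, the traveler crosses it and pays $c_e$. If it is blocked, the traveler stays and pays $2c_e$. The value "open" is clearly preferred in the sense of [1], since one can cross and come back for $2c_e$. Corollary 2 treats the Canadian traveler problem [3], where incident edges are seen on arrival.

A *strategy* is any rule for choosing edges until $t$ is reached. It may be randomized and may use the whole history. The least expected cost of a strategy is $w^*$.

**We assume that bad outcomes are remembered for free.** Let $F$ be the set of edges found blocked so far. An *$m$-state policy* is a deterministic strategy that also has a register with $m$ values. Its next edge depends only on its position, $F$ and the register. The new register value depends only on these and on the outcome. Thus a 1-state policy is a function of the reduced belief state called $X^u$ in [1].

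Let $w_m$ be the least expected cost of an $m$-state policy. The *price of forgetting* $R_m(n)$ is the supremum of $w_m/w^*$ over roadmaps with at most $n$ edges.

**The answer.** Theorems 4 and 5 give an absolute constant $c>0$ such that

$$n^{c}\le R_1(n)\le 8n\qquad\text{for all large }n,$$

$$R_m(n)\ge \tfrac16\, 2^{\,c\min\{\sqrt{\log n},\ \log n/\log m\}}\quad(m,n\ge2),\qquad R_{n+1}(n)=1 .$$

So forgetting costs a polynomial factor. Moreover, $\Theta(\log n)$ extra bits are necessary and sufficient for a bounded loss: $\lceil\log(n+1)\rceil$ bits give exact optimality, while $o(\log n)$ bits give no constant factor.

The polynomial lower bound also holds for every planner that follows a simple path to the goal until it finds a new blockage and then replans, whatever its memory, randomness or computing time. The constant $c$ is very small, and we do not determine the best exponent.

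**Earlier work.** Apart from [1, 2], the closest result is that of Bnaya, Felner and Shimony [4]: on disjoint paths it is optimal to stay with a path until it is found blocked. Fried et al. [5] note that one crossing edge can destroy this property. We know of no earlier unbounded gap in this model. The obligation to act on a successful probe also appears in query-commit matching [6]. Westphal [7] obtains a linear ratio by returning to the start after each blockage, which need not be a 1-state policy.

Several tools are borrowed. Undirected gadgets that act as directed ones appear, in a different form, in [5]. Lemma 5 is a variant of the partition systems used for set cover [8, 9]. Lemma 6 adapts polynomial fingerprints for equality [10]. The replay argument in Lemma 7 is familiar from the compression of mistake-driven learners [11].

## A Appendix: The Proofs

Logarithms are to base 2, and $O(\cdot)$ hides absolute constants. A strategy is *$m$-limited* if it never occupies a vertex more than $m$ times while $F$ stays the same. We prove the lower bounds for these strategies, which include all $m$-state policies of finite cost (Lemma 7). For a given strategy, $C(P)$ denotes the expected cost spent on the edges of a subgraph $P$.

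We often use the following form of linearity of expectation. Suppose a run makes a random number $Q$ of trials, and each succeeds with probability at most $\kappa$ given what is known when it is made. Then the expected number of successes is at most $\kappa\,\mathbb EQ$.

A *module* is a graph with lengths and probabilities, an *entrance*, and a nonempty set of other vertices called *outlets*. Its remaining vertices are *interior*. A module is *placed* in a roadmap if:

- it is a subgraph, and no other edge touches its interior;
- the start is neither interior nor an outlet;
- the goal is not interior.

An *intrusion* is a first visit to an outlet along an edge outside the module. Given $0<\eta\le1$, the module is *cracked* if more than a $1-\eta$ fraction of its outlets are visited before any intrusion. It has *hardness* $h$ if, wherever it is placed, every $m$-limited strategy satisfies

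$$\Pr[\text{cracked}]\le C(\text{module})/h .$$

A *tour* is a rule for moving inside a module that begins and ends at the entrance. It need not be limited. An *$(\eta,\epsilon,g)$-module* has hardness $g$ and has a tour of expected cost at most 1 that visits all outlets with probability at least $1-\epsilon$.

A *$g$-toll* is a $(1,\frac12,g)$-module with one outlet. It is cracked exactly when its outlet is first visited along one of its own edges. Let $S_m(g)$ be the least number of edges in a $g$-toll. A sure edge of length $\frac12$ shows that $S_m(g)=1$ for $g\le\frac12$.

### A.1 Tolls

In this section we turn $g$-tolls into $2g$-tolls. We first build a module that a tour covers completely, while a limited strategy either misses a small fraction of the outlets or pays heavily. A long chain of such modules then magnifies the missed fraction.

#### A.1.1 Low-level Properties

Let $T(g,a,r)$ consist of $r$ copies of a smallest $g$-toll with a common entrance and outlet, with all lengths multiplied by $a$. We call it a *bundle*.

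**Lemma 1** *The bundle $T(g,a,r)$ has hardness $ag$. It has a tour of expected cost at most $2a$ that misses the outlet with probability at most $2^{-r}$.*

**Proof:** If the bundle is cracked then so is one of its copies, so the hardness follows by summing over copies. The tour runs the tours of the copies until one succeeds. ■

A *valve* with parameters $p\in(0,1)$, $\ell$ and $h$ joins a *tail* to a *head* by $M=\lceil 4h/(\ell(1-p))\rceil$ internally disjoint paths of two edges. On each path the edge at the tail has length $\ell/(4M)$ and probability $\rho$, where $(1-\rho)^M=1-p$. The edge at the head is sure and has length $\ell/4$.

The valve is *open* if one of its paths is open, which has probability $p$. It is *backed* if its tail is first visited along one of its edges. To *attempt* it is to try its paths from the tail, visit the head if possible, and return.

**Lemma 2** *An attempt costs at most $\ell$. Any strategy that does not start at a midpoint of a valve $V$ backs it with probability at most $C(V)/h$.*

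**Proof:** An attempt costs at most $M\cdot 2\ell/(4M)+2\ell/4=\ell$. Until the tail is visited, an uncertain edge of $V$ can be tried only after crossing the sure edge of the same path. So the expected number of distinct uncertain edges tried in this way is at most $4C(V)/\ell$. Each is open with probability

$$\rho\le \frac1M\ln\frac1{1-p}\le\frac{\ell}{4h}.\qquad■$$

An *assembly* is a module built from *parts*. A part is a valve, a path with a designated tail and head, or a smaller module, whose entrance counts as its tail and whose outlets count as its heads. Parts meet only at tails and heads, which we call *junctions*. The entrance and outlets of the assembly are junctions. The entrance is not a head. Every other junction is the head of exactly one part, or of several parts that are all valves.

For a placed assembly, let $\tau$ be the first time at which one of its valve parts is backed or the assembly suffers an intrusion. Set $\tau=\infty$ if neither happens. If the assembly is cracked, then either a valve part is backed or more than a $1-\eta$ fraction of the outlets are visited before $\tau$.

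**Lemma 3** *Before $\tau$, the first visit to any junction other than the entrance is made along a part that has this junction as a head and whose tail was visited earlier. If that part is a valve or a path, it is open. No module part suffers an intrusion before $\tau$.*

**Proof:** Such a first visit uses an edge of some part, because interior vertices have no other edges and there has been no intrusion. Suppose the tail of that part was not visited earlier. Take the earliest such visit, say to $z$ along the part $P$. The traveler must have entered $P$ at a head $z'$ visited earlier.

If $P$ is a valve, then $z$ is its tail and $P$ is backed, which cannot happen before $\tau$. Otherwise $P$ is the only part with head $z'$. By minimality, $z'$ was then first visited along $P$ after the tail of $P$, a contradiction.

This proves the first claim. A valve or path used for the first visit to its head was therefore crossed from its tail, so it is open. Finally, an outlet of a module part is the head of no other part, which gives the last claim. ■

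A bundle part is *passed* if its outlet is visited before $\tau$. By Lemma 3, a passed bundle is cracked.

**Lemma 4** *Suppose a junction is first visited before $\tau$. Condition on the history up to this visit and on the edges of all valve parts whose tails were visited earlier. Then each valve part leaving this junction is open with probability at most its parameter $p$.*

**Proof:** Any uncertain edge of the valve that has already been tried was tried from its midpoint. It was blocked, since the valve has not been backed. The untried edges are independent of everything conditioned on. ■

The next two lemmas supply the combinatorial objects. A pair $(i,a)\in[N]\times[D]$ *covers* a string $\omega\in[D]^N$ if $\omega_i=a$. The $D$ pairs with the same $i$ form a *group*. A group covers every string exactly once.

**Lemma 5** *Let $D\ge2$, $k$ and $N$ be positive integers, and let $\eta=D^{-2k}/2$. There is a list of $L=4ND/\eta$ strings such that every set of at most $kD$ pairs containing no whole group leaves at least $\eta L$ of them uncovered.*

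**Proof:** Choose the strings independently and uniformly. Suppose a set has $a_i\le D-1$ pairs in group $i$. By concavity of the logarithm, $1-a_i/D\ge D^{-a_i/(D-1)}$. So each string is uncovered with probability at least $D^{-kD/(D-1)}\ge2\eta$. By Chernoff's bound, fewer than $\eta L$ strings are uncovered with probability at most $e^{-\eta L/4}=e^{-ND}$. There are at most $2^{ND}$ sets. ■

Now let $b\ge2$ be a power of two and let $J\ge1$. Put $b_j=b^{2^j}$ and $q_j=b_j^{32}$. The *labels of stage $j$* form the set $Z_j=\mathbb F_{q_j}^3$, for $0\le j\le J$.

For $j\ge1$ fix a bijection $\mathbb F_{q_j}\to\mathbb F_{q_{j-1}}^2$. Use it to write $x\in Z_j$ as $(x_1,\dots,x_6)$, where $(x_1,x_2)$ encodes the first entry of $x$. The *successors* of $x$ are the $q_{j-1}=b_j^{16}$ labels in

$$\Gamma(x)=\{(\xi,\ x_1,\ x_2+x_3\xi+x_4\xi^2+x_5\xi^3+x_6\xi^4):\ \xi\in\mathbb F_{q_{j-1}}\}\subseteq Z_{j-1}.$$

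At the top stage we keep in $Z_J$ only the $b_J^{16}$ labels with $x_2=\dots=x_6=0$.

**Lemma 6** *(i) Distinct labels of stage $j\ge1$ have at most four common successors, and none if $j=J$. (ii) If $j\ge2$, $x\in Z_j$ and $y\in Z_{j-2}$, then at most $b_j^8$ labels $x'\in\Gamma(x)$ have $y\in\Gamma(x')$.*

**Proof:** (i) Labels with different $x_1$ have no common successor. Distinct labels with equal $x_1$ define distinct polynomials of degree at most four.

(ii) A label $x'\in\Gamma(x)$ is determined by its first entry, which is encoded by $(x'_1,x'_2)$. The second entry of $y$ fixes $x'_1$. This leaves $q_{j-2}=b_j^8$ choices. ■

#### A.1.2 Main theorems

Throughout this section $g\ge\frac12$ and $S_m(g)$ is finite. The first theorem builds the chain.

**Theorem 1** *Suppose $1/\eta$ is an integer and $K$ is an $(\eta,\eta/7,6000g)$-module with $L$ outlets and $|K|$ edges. Then*
$$S_m(2g)\le(2L/\eta)^{O(1)}\,\big(S_m(g)+|K|+g\big).$$

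**Proof:** Let $d=7/\eta$ and $W=512d^5$. The *chain* is an assembly with one outlet, called the exit. It begins with the bundle $T=T(g,d,1)$, followed by $d$ layers of $W$ copies of $K$. It has the following valves:

- one of probability $1/W$ from the outlet of $T$ to each entrance in layer 1;
- one of probability $1/(LW)$ from each outlet in layer $i<d$ to each entrance in layer $i+1$;
- one of probability $1/(Ld)$ from each outlet in layer $d$ to the exit.

Let $\nu\le3dLW^2$ be their number. They all have $\ell=1/\nu$ and $h=768gd^2$.

*The tour.* Start the tour of $T$. Whenever a running tour first visits one of its outlets, suspend it and attempt each valve leaving that outlet. If an attempt reaches a copy of $K$ that has not been started, run the tour of that copy in the same way before returning.

By induction over the layers, the expected number of copies started in each layer is at most 1. Whether a copy is started is independent of its own edges. So the expected cost is at most $d$ in $T$, at most $d$ in the layers and at most 1 in the valves, hence at most $3d$.

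Call a copy *good* if its tour would visit all its outlets and it has an open valve to the exit or to a good copy. Put $r_i=(1-2/d)^{d+1-i}/d$ for $1\le i\le d+1$. Then $1/(16d)\le r_i\le1/d$.

Condition on the layers after $i$. Suppose that $i=d$, or that at least $r_{i+1}W$ copies in layer $i+1$ are good. Then the copies in layer $i$ are good independently, each with probability at least

$$(1-1/d)(1-e^{-r_{i+1}})\ \ge\ r_{i+1}\Big(1-\frac{3}{2d}\Big)=r_i+\frac{r_{i+1}}{2d}.$$

By Chebyshev's inequality, fewer than $r_iW$ of them are good with probability at most $d^2/(Wr_{i+1}^2)\le1/(2d)$. So layer 1 has at least $r_1W$ good copies with probability at least $\frac12$. The tour therefore visits the exit with probability at least $\frac12\cdot\frac12\,(1-e^{-r_1})\ge1/(128d)$.

*The hardness.* Fix a placement and an $m$-limited strategy. Let $z_i$ be the expected number of entrances in layer $i$ visited before $\tau$. Let $Ly_i$ be the corresponding number for outlets. Lemmas 1, 3 and 4 give

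$$z_1\le \frac{C(T)}{gd},\qquad z_{i+1}\le y_i,\qquad \Pr[\text{exit visited before }\tau]\le \frac{y_d}{d}.$$

By Lemma 3, the fraction of the outlets of a copy of $K$ visited before $\tau$ is at most

$$(1-\eta)\,\mathbf 1[\text{its entrance is visited before }\tau]+\eta\,\mathbf 1[\text{it is cracked}].$$

Hence $y_i\le(1-\eta)z_i+\eta\,C(\text{layer }i)/(6000g)$. Iterating this and applying Lemma 2, we get

$$\Pr[\text{chain cracked}]\le\frac{e^{-7}C(T)}{gd^2}+\frac{7\,C(\text{layers})}{6000gd^2}+\frac{C(\text{valves})}{768gd^2}\le\frac{C(\text{chain})}{768gd^2}.$$

*The toll.* Put $128d$ chains in parallel. This preserves the hardness. Running all their tours costs at most $384d^2$ in expectation and succeeds with probability at least $1-1/e$. Dividing all lengths by $384d^2$ gives a $2g$-toll. Each valve has $O(gd^2\nu)$ edges, which gives the size bound. ■

The next module works for every $m$. Its tour inspects many edges that are almost always open. A limited strategy cannot do this cheaply, because it needs a new blockage after every $m$ visits to the hub.

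**Theorem 2** *For every $m$ there is an $(\eta,\eta/7,6000g)$-module with at most $(mg+2)^{O(1)}S_m(g)$ edges, in which the integer $1/\eta$ and the number of outlets are at most $(mg+2)^{O(1)}$.*

**Proof:** Put

$$k=60000,\qquad \lambda=\lceil2\ln(4km^2g)\rceil,\qquad D=2m\lambda,\qquad \theta=\big(1-\tfrac1{2m}\big)^D .$$

Then $4^{-\lambda}\le\theta\le e^{-\lambda}$, and so

$$2mD\theta\le4m^2e^{-\lambda/2}\le\frac1{kg}.\tag{1}$$

Let $\eta=D^{-2k}/2$, $\epsilon=\eta/7$ and $N=\lceil3/(\epsilon\theta)\rceil$. The outlets are the $L$ entries of the list in Lemma 5.

A sure edge of length $1/D$ joins the entrance to a *hub*. For each pair $(i,a)$ a *spoke* leaves the hub. It consists of an edge of probability $1-\frac1{2m}$ and length $1/(ND)$, followed by a sure edge of length $1/D$. The entrance edge and the spokes form the *star*.

Each spoke ends at its own bundle $T(g,1/D,3D/\epsilon)$. From the outlet of this bundle, a valve of probability $1-\epsilon/(3L)$ leads to each string covered by $(i,a)$. These $NL$ valves have $\ell=1/(NL)$ and $h=kg$. The size bounds follow from these choices.

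*The tour.* Try the uncertain edge of every spoke, returning to the hub each time. Choose a group whose spokes are all open. For each of its spokes, run the tour of the bundle, attempt the valves at the first visit to its outlet, and return to the hub. Finally return to the entrance.

The expected cost is at most 1 on the entrance edge, 2 for the tests, 4 on the chosen spokes, 2 in the bundles and 1 in the valves. The total is at most 10. The tour fails only if no group is open, one of $D$ bundle tours fails, or one of $L$ valves is not open. Each of these three events has probability at most $\epsilon/3$.

*The hardness.* Let $Q$ be the number of distinct uncertain spoke edges tried before $\tau$, and let $B$ be the number of these that are blocked. A step along a spoke is never the step that defines $\tau$, so $\mathbb EB\le\mathbb EQ/(2m)$. By Lemma 3, each of the $Q$ edges is first tried from the hub.

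Divide the run into *epochs* during which $F$ is constant. An epoch contains at most $m$ tries from the hub. The only uncertain edges at the hub and at the midpoints of the spokes are spoke edges. Therefore an epoch that includes a visit to the hub either begins with the discovery of a blocked spoke edge or includes a crossing of a sure edge of the star. It follows that

$$\mathbb EQ\le m\big(\mathbb EB+D\,C(\text{star})\big),\qquad\text{so}\qquad \mathbb EQ\le2mD\,C(\text{star}).$$

At the first try within a group, all spokes of that group are open with conditional probability $\theta$. By (1), the probability of touching a fully open group before $\tau$ is at most $C(\text{star})/(kg)$.

By Lemma 1 and Markov's inequality, more than $kD$ bundles are passed with probability at most $C(\text{bundles})/(kg)$. By Lemma 2, a valve is backed with probability at most $C(\text{valves})/(kg)$.

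If none of these three events occurs, the passed bundles correspond to at most $kD$ pairs containing no whole group. Lemmas 3 and 5 then show that the module is not cracked. So its hardness is $kg$. Dividing all lengths by 10 completes the proof. ■

Theorem 2 uses polynomially many $g$-tolls for one doubling, which is too many for a polynomial gap. For $m=1$ we now use only a constant number.

The tour will maintain two branches with equal labels. At first there are many labels, and finding an equal pair is expensive for a 1-limited strategy. The labels are then hashed, stage by stage, into a set of constant size. At each stage chance restricts the hash values available to one branch, and the other branch copies the value taken. The roles alternate, so neither branch can be steered into agreement later. Stages with many labels need only weak, and therefore small, tolls.

**Theorem 3** *Let $m=1$. There are absolute constants $\eta$, $L$ and $b$, with $1/\eta$ and $b$ powers of two, for which the following holds. Let $J\ge1$ be least with $b_J\ge g$. There is an $(\eta,\eta/7,6000g)$-module with $L$ outlets whose number of edges is at most*
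$$2b^{97}S_1(g)+\sum_{j=1}^{J}2b_j^{97}S_1(g/b_j)+(g+2)^{O(1)} .$$

**Proof:** Let $\eta=2^{-k}$. The constants $k$ and $b\ge2k$ are fixed below. We use the labels of Lemma 6.

For each *side* $\sigma\in\{0,1\}$ and each label $x$ of each stage there is a bundle $T[\sigma,x]$. At stage $j\ge1$ it is $T(g/b_j,1/b_j,b_j)$. At stage 0 it is $T(g,1,b)$. The bundles are connected as follows.

- For $x\in Z_J$, a spoke joins the entrance to the entrance of $T[\sigma,x]$. It consists of an edge of probability $b_J^{-7}$ and length $b_J^{-17}$, followed by a sure edge of length $1/b_J$.
- For $j\ge1$, $x\in Z_j$ and $y\in\Gamma(x)$, a valve $x\to y$ *of stage $j$* joins the outlet of $T[\sigma,x]$ to the entrance of $T[\sigma,y]$. If $\sigma\equiv j\pmod 2$, it is *sparse* and has probability $b_j^{-15}$. Otherwise it is *dense* and has probability $1-1/b_j$.
- The outlets are the $L=2^{|Z_0|}$ strings $\omega\in\{0,1\}^{Z_0}$. For $x\in Z_0$, a valve of probability $1-1/(bL)$ joins the outlet of $T[\sigma,x]$ to each $\omega$ with $\omega_x=\sigma$.

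All valves have $h=kg$ and $\ell=1/(\nu b_J)$, where $\nu$ is their number. Since $|Z_j|\le b_j^{96}$ and $b_J\le\max(b,g)^2$, the size is as stated.

*The tour* is shown in Figure 1. Any failure sends it to line 9.

```
1  try the uncertain edge of every spoke, returning each time;
2  pick x in Z_J with both spokes open, and walk along both;
3  for j = J down to 1
4      run the tours of T[0,x] and T[1,x] up to their outlets;
5      attempt the sparse valves out of x until one, x -> y, is open;
6      attempt the dense valve x -> y; set x = y;
7  run the tours of T[0,x] and T[1,x] up to their outlets;
8  attempt the L valves that leave these two outlets;
9  return to the entrance;
```
Figure 1: The tour for Theorem 3

Line 2 fails with probability at most $e^{-b_J^2}$. Stage $j\ge1$ fails with probability at most $2\cdot2^{-b_j}+e^{-b_j}+1/b_j$. Lines 7 and 8, which form stage 0, fail with probability at most $2\cdot 2^{-b}+1/b$. The total is $O(1/b)$.

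The traveler must relocate between operations a bounded number of times per stage. It does so along simple paths of edges already crossed. Let $\Delta_j$ be the cost incurred up to the end of stage $j$, excluding relocations. A relocation during stage $j$ costs at most $\Delta_j$, and line 9 costs at most $\Delta_0$. By Lemmas 1 and 2,

$$\mathbb E\Delta_j\le O(1/b_J)+\sum_{i\ge j}4/b_i=O(1/b_j)\quad(j\ge1),\qquad \mathbb E\Delta_0=O(1).$$

So the expected cost is at most an integer $\gamma$ that does not depend on $g$, $k$ or $b$. We set $k=6000\gamma$. We then take $b\ge2k$ large enough that the failure probability is at most $\eta/7$.

*The hardness.* Fix a placement and a 1-limited strategy. Let $N_j$ be the number of passed bundles of stage $j$, and let $C_j$ be the expected cost spent in the bundles of that stage. By Lemma 1,

$$\mathbb EN_0\le C_0/g,\qquad \mathbb EN_j\le b_j^2C_j/g\quad(j\ge1).$$

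A sparse valve becomes *live* when the bundle at its tail is passed, provided the valve is open. A *conflict* consists of a live valve $x\to y$ of some stage $j$ and a live valve $x''\to x'$ of stage $j+1$, such that $x'\ne x$ and $y\in\Gamma(x')$. We bound the probabilities of five events.

(a) *A valve is backed.* This has probability at most $C(\text{valves})/(kg)$.

(b) *$N_0>k$.* This has probability at most $C_0/(kg)$.

(c) *Some stage $j$ has more than $b_j^4$ live valves.* By Lemma 4, stage $j$ has at most $b_j\mathbb EN_j$ live valves in expectation. So (c) has probability at most $\sum_{j\ge1}C_j/(b_jg)$.

(d) *A conflict occurs and (c) does not.* A conflict is completed when the later of its two valves becomes live. Consider a moment when a bundle of stage $j$ with sparse valves is passed and no bound in (c) has yet been exceeded. We count the valves leaving it that could complete a conflict.

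There are at most $b_{j+1}^4=b_j^8$ live valves of stage $j+1$. By Lemma 6(i), each accounts for at most four such valves. There are at most $b_{j-1}^4=b_j^2$ live valves of stage $j-1$. By Lemma 6(ii), each accounts for at most $b_j^8$ such valves. By Lemma 4, a conflict is completed at this moment with conditional probability at most

$$(4b_j^8+b_j^{10})\,b_j^{-15}\le b_j^{-3}.$$

So (d) has probability at most $\sum_{j\ge1}b_j^{-3}\,\mathbb EN_j\le\sum_{j\ge1}C_j/(b_jg)$.

(e) *Both spokes of some label are found open.* After crossing the uncertain edge of a spoke from the entrance, a 1-limited strategy cannot step back, because $F$ has not changed. Hence it crosses the sure edge of every spoke that it finds open. The expected number of such spokes is therefore at most $b_JC(\text{spokes})$. When one is found and its twin is untried, the twin is open with probability $b_J^{-7}$. So (e) has probability at most $b_J^{-6}C(\text{spokes})\le C(\text{spokes})/(bg)$.

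Since $b\ge2k$, the five bounds add up to at most $C(\text{module})/(kg)$. It remains to show that cracking implies one of the five events. Suppose the module is cracked and none occurs.

Call a label *matched* if both its bundles are passed. At most $k$ bundles of stage 0 are passed. If their labels were distinct, their valves would lead to at most a $1-2^{-k}$ fraction of the outlets. So some label is matched. Take a matched label $y$ of the highest possible stage, say $j-1$. Since (e) does not occur, $j\le J$.

Let $\sigma\equiv j\pmod2$. By Lemma 3, $T[\sigma,y]$ was entered through a live valve $x\to y$, and $T[1-\sigma,y]$ was entered from a passed bundle $T[1-\sigma,x']$ with $y\in\Gamma(x')$. The choice of $y$ gives $x\ne x'$. Lemma 6(i) then gives $j<J$.

Hence $T[1-\sigma,x']$ was entered through a valve of stage $j+1$. That valve is sparse because $1-\sigma\equiv j+1\pmod 2$, and it is live by Lemma 3. This is a conflict, a contradiction.

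The hardness is therefore $kg$. Dividing all lengths by $\gamma$ completes the proof. ■

#### A.1.3 Size

Iterating the preceding theorems bounds the size of tolls.

**Corollary 1** *For all $m,i\ge1$, $\log S_m(2^i)=O(i(i+\log m))$. In addition, $\log S_1(2^i)=O(i)$.*

**Proof:** Theorems 1 and 2 give $S_m(2g)\le(mg+2)^{O(1)}S_m(g)$. Iterating from $S_m(\frac12)=1$ proves the first claim.

For the second, let $g\ge\frac12$ be a power of two. Theorems 1 and 3 give an absolute constant $A$ such that

$$S_1(2g)\le A\Big(S_1(g)+\sum_{j\ge1:\ b_j\le2g}b_j^{97}S_1(g/b_j)+(2g)^A\Big).$$

Here a term of Theorem 3 with $b_j>2g$ has $S_1(g/b_j)=1$ and is absorbed in the last term. Choose $\alpha\ge\max(98,A)$ with $2^\alpha\ge3A$. We prove $S_1(g)\le(2g)^\alpha$ by induction from $g=\frac12$. Since $\sum_jb_j^{97-\alpha}\le1$, each of the three terms in parentheses is at most $(2g)^\alpha$. Thus $S_1(2g)\le3A(2g)^\alpha\le(4g)^\alpha$. ■

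### A.2 The Price of Forgetting

We now return to policies on roadmaps and prove the bounds stated in Section 1.

**Lemma 7** *(i) Every $m$-state policy of finite expected cost is $m$-limited. (ii) If two histories of a deterministic strategy end with the same $F$, then one is a prefix of the other.*

**Proof:** (i) Otherwise the position, $F$ and the register repeat on some run. The edges are static, so this run cycles forever.

(ii) Both histories agree with the environment in which exactly the edges of $F$ are blocked. Both are therefore prefixes of the run in that environment. ■

**Theorem 4** *Every roadmap with $n$ edges has $w_{n+1}=w^*$ and $w_1\le8n\,w^*$.*

**Proof:** Let $O$ be the set of edges found open. The belief states $(v,F,O)$, where $v$ is the position, form a finite stochastic shortest path problem with positive costs. So some optimal strategy is a deterministic function of the belief state. The set $O$ only grows along a run. By Lemma 7(ii), $F$ and $|O|$ therefore determine $O$. A register holding $|O|$ implements this strategy, so $w_{n+1}=w^*$.

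For the second claim we use the strategy in Figure 2. A *continuation* of a marked vertex is a simple path from it to $t$ whose other vertices are unmarked and whose edges lie outside $F$ and have length at most $r$.

```
1  r = the least edge length;
2  unmark all vertices; mark the current one; stack = [current vertex];
3  while some vertex on the stack has a continuation
4      walk back along the stack, popping, to the last such vertex;
5      follow its continuation, pushing and marking vertices,
           until an edge is blocked; stop if t is reached;
6  r = 2r; go to line 2;
```
Figure 2: A 1-state policy, with ties broken in a fixed way

Between blockages this strategy walks a simple path. By Lemma 7(ii), its position and $F$ determine its history, so it is a 1-state policy. During the phase with a given $r$, each edge is either crossed at most twice or tried once without success. The phase costs at most $2nr$.

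Let $\delta$ be the length of a shortest open $s$–$t$ path. We claim that a phase with $r\ge\delta$ reaches $t$. Its first vertex is joined to $s$, and hence to $t$, by open edges of length at most $r$. Fix a simple path of such edges from that vertex to $t$. At any test of line 3, the last marked vertex of this path has a continuation. It has had this continuation ever since it was marked, so it has not been popped. The test therefore succeeds.

Thus the last value of $r$ is below $2\delta$, and the total cost is at most $8n\delta$. Finally, $\mathbb E\delta\le w^*$. ■

**Theorem 5** *There is an absolute constant $c>0$ such that $R_1(n)\ge n^c$ for all large $n$, and*
$$R_m(n)\ge\tfrac16\,2^{\,c\min\{\sqrt{\log n},\ \log n/\log m\}}\qquad\text{for all }m,n\ge2 .$$
*The bounds hold even against all 1-limited and all $m$-limited strategies, respectively. In particular, if $R_{m(n)}(n)$ is bounded then $m(n)\ge n^{\Omega(1)}$.*

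**Proof:** Let $g=2^i$ with $i\ge1$. Join $s$ to $t$ by the bundle $T(g,1,i)$ and also by a sure edge of length $g$. This roadmap has $iS_m(2^i)+1$ edges.

Running the tour of the bundle, and taking the sure edge if it fails, shows that $w^*\le2+g2^{-i}=3$. On the other hand, an $m$-limited strategy either cracks the bundle or crosses the sure edge. By Lemma 1, its expected cost is at least

$$g\Pr[\text{cracked}]+g\Pr[\text{not cracked}]=g.$$

By Lemma 7(i), $R_m(n)\ge2^i/3$ whenever $n\ge iS_m(2^i)+1$.

By Corollary 1, for $m=1$ we may take $i=\Omega(\log n)$. For $m\ge2$ we may take $i=\lfloor c\min\{\sqrt{\log n},\log n/\log m\}\rfloor$ with $c$ small enough. If this $i$ is 0, the bound is trivial. The last claim follows, with an exponent that depends on the assumed bound. ■

**Corollary 2** *The bound $n^{\Omega(1)}$ for 1-limited strategies also holds in the undirected Canadian traveler problem with independent edges, where $F$ is the set of edges seen to be blocked. In both models it applies to every planner that follows a simple path to the goal until it learns of a new blockage.*

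**Proof:** Replace each uncertain edge $e$ by a path of three edges of length $c_e$, of which only the middle one is uncertain. The optimal cost and the number of edges grow by a factor of at most 3.

A 1-limited traveler never enters such a path if it is known to be blocked. On entering any other such path, it either sees a new blockage and returns, paying $2c_e$, or must go through, paying $3c_e$. It therefore induces a 1-limited strategy on the original roadmap with no greater cost, and Theorem 5 applies. The planners described are 1-limited by definition. ■

Finally, we relate $w_1$ to the value $w^u$ by which [1, Theorem 8] bounds the cost of PPCP. When all preferred outcomes are forgotten, equation (5) of [1] reads $w^u(t,F)=0$ and, for $v\ne t$,

$$w^u(v,F)=\min_{e=vv'\notin F}\Big[p_eA_e+(1-p_e)\max\{A_e,\ 2c_e+w^u(v,F\cup\{e\})\}\Big],$$

where $A_e=c_e+w^u(v',F)$.

**Corollary 3** *Every roadmap has $w^u(s,\emptyset)\ge w_1$. Hence $w^u(s,\emptyset)/w^*$ can be $n^{\Omega(1)}$, and so can the ratio for any other upper bound on the cost of a 1-state policy.*

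**Proof:** We may assume that $w^u(s,\emptyset)$ is finite. Choosing a minimizing edge defines a 1-state policy. If that edge is untried, the bracket is at least the expected cost of the step plus the expected next value of $w^u$. If it is already known to be open, the same holds because the bracket is at least $A_e$. Summing over the steps, as in the proof of [1, Theorem 8], bounds the expected cost by $w^u(s,\emptyset)$. Theorem 5 gives the rest. ■

Corollary 3 concerns the guarantee of PPCP. The planner itself stores actions at full belief states, and we do not claim that a policy it splices together from several searches is always a 1-state policy.
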